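# Tracking Significant Arm Switches with Few Changes of Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with distribution shifts, dynamic regret can be bounded in terms of the number $\tilde L$ of *significant shifts* alone, however large the total number $L$ of changes. We ask whether the other changes are really free. We find that they are paid for in *revisions*: the occasions on which a learner, who sees every reward as it arrives, alters its schedule of future pulls.

With $K$ arms and $T$ rounds, about $\min\{L,\sqrt{\tilde LT/K}\}$ revisions are necessary and sufficient for the optimal regret $\sqrt{K\tilde LT}$. With a smaller budget of $N\gg\tilde L$ revisions, the minimax regret is $(K\tilde L^2T^2/N)^{1/3}$, up to logarithmic factors. One procedure attains these rates without knowing $L$ or $\tilde L$. The lower bound forces revisions even in environments whose best arm never switches.

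## 1 Introduction

A multi-armed bandit learner pulls one of $K$ arms in each of $T$ rounds and sees the reward of that arm only. When reward distributions change over time, the learner is judged by its *dynamic regret*, the total shortfall from the best arm of each round.

Suk and Kpotufe (2022) showed that most changes do not matter for regret. They record a *significant shift* only once every arm has suffered large regret. Their procedure META attains regret $\tilde O(\sum_I\sqrt{K|I|})$, summed over the phases $I$ between significant shifts, with no knowledge of the environment. The number $\tilde L$ of such shifts is at most the number $S$ of best arm switches, which can be far below the number $L$ of changes.

META relies on *replays*, which bring discarded arms back and eliminate them anew. It schedules on the order of $\sqrt T$ replays even if nothing changes. By comparison, plain elimination alters its behavior at most $K-1$ times. The difference matters when outcomes can be watched continuously but every change of allocation must be approved or deployed. This leads to our question:

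> How often must a learner react to its data in order to track significant shifts? Is this number, too, governed by $\tilde L$ alone?

To count reactions, we let the learner hold a *plan*, that is, a possibly random schedule of all its future pulls. It observes rewards immediately and may *revise* the plan at any time, at most $N$ times in all. We determine the minimax regret for $2\le S\le L$ and $KS\le T$. Up to logarithmic factors in the rates and in the two thresholds, it is as follows.

| Budget | Minimax dynamic regret |
|---|---|
| $N\ll S$ | $T$ |
| $S\ll N\ll L$ | $\sqrt{KST}+(KS^2T^2/N)^{1/3}$ |
| $N\gg L$ | $\sqrt{KST}$ |

The upper bounds hold with $\tilde L+1$ in place of $S$, and the procedure needs to know only $K$, $T$ and $N$.

Thus each insignificant change costs about one revision, until the total saturates at $\sqrt{ST/K}$. Guarding against just two best arm switches at the optimal rate can require $\sqrt{T/K}$ revisions. On the other hand, revisions can be traded for regret on good terms: accepting $A$ times more regret divides the saturation level by $A^3$.

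The lower bound rests on a dilemma. When discarded arms recover to the level of the best arm, one of them might be slightly better. The learner must then revise its plan to investigate, have scheduled enough exploration in advance, or risk missing the better arm.

Our procedure uses two devices. It *dilutes* its replays, so that a bad arm can remain in the plan for a long time at small cost. It also *rehearses* them: the eliminations seen in one replay become the script for later ones, and the plan is revised only if the data contradict the script.

### 1.1 Further Discussion on Related Work

Adaptation to unknown $L$ is due to Auer et al. (2019), with extensions by Chen et al. (2019) and Wei and Luo (2021). Adaptation to unknown $S$ was obtained by Suk and Kpotufe (2022) and independently by Abbasi-Yadkori et al. (2023). Recently, Zhang (2026) obtained near-optimal *switching regret* for every number of comparator switches at once, which also implies the rate $\tilde O(\sqrt{K(\tilde L+1)T})$. These works do not limit revisions. Our rates cannot be reached through switching regret, which deteriorates polynomially faster as the budget shrinks (Proposition 1).

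In stationary problems very few reactions suffice. This is known for batched bandits (Perchet et al., 2016; Gao et al., 2019) and for rarely switching policies, which monitor rewards as we do (Abbasi-Yadkori et al., 2011; Ruan et al., 2021).

The closest work is that of Esfandiari et al. (2021), who study batched adversarial bandits. They show that a single change already forces regret $\Omega(T/N)$ with $N$ batches. Their learner sees nothing until a batch ends, and our upper bounds show that monitoring removes this barrier. Limits on switches *between arms* (Dekel et al., 2014; Simchi-Levi and Xu, 2019) are a different constraint, since a plan may alternate arms freely.

Several of our ingredients are borrowed:

- Random multiscale replays come from the works on unknown $L$ above. Auer et al. (2019) also use stored gap estimates to schedule exploration.
- Importance-weighted gap tests, the master arm set and the restart rule come from Suk and Kpotufe (2022).
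- Following a random surviving arm is the idea behind randomized paging (Fiat et al., 1991).
- Hiding a better arm in an under-explored interval goes back to Garivier and Moulines (2011).

## 2 Problem Setting

Let $T\ge K\ge2$. An oblivious adversary fixes the laws of independent reward vectors $Y_1,\dots,Y_T\in[0,1]^K$, with means $\mu_t$. Deterministic rewards are allowed. Write
$$\delta_t(b,a)=\mu_t(b)-\mu_t(a),\qquad \delta_t(a)=\max_b\delta_t(b,a).$$
A set of rounds in the subscript denotes a sum, as in $\delta_J(a)=\sum_{t\in J}\delta_t(a)$. A procedure pulling arms $\pi_t$ has dynamic regret $R=\mathbb E\sum_t\delta_t(\pi_t)$.

Let $L$ be the number of rounds $t\geq 2$ with $\mu_t\ne\mu_{t-1}$. Let $S$ be the least number of switches in a sequence of best arms. The symbols $C,c$ denote positive universal constants, which may change from line to line.

**Definition 1 (Significant Shifts; Suk and Kpotufe, 2022).** Set $\tau_0=1$. Let $\tau_{i+1}$ be the first $\tau\in(\tau_i,T]$ such that every arm $a$ satisfies $\delta_{[s_1,s_2]}(a)\ge\sqrt{K(s_2-s_1)}$ for some $\tau_i\le s_1<s_2\le\tau$. This defines $\tau_1,\dots,\tau_{\tilde L}$. With $\tau_{\tilde L+1}=T+1$, the *phases* are $I_i=[\tau_i,\tau_{i+1})$, for $0\le i\le\tilde L$.

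For $i<\tilde L$, no arm is best throughout $[\tau_i,\tau_{i+1}]$. Hence $\tilde L\le S\le L$. Since gaps are at most one, these phases have length at least $K/4$. By minimality of $\tau_{i+1}$, every phase has a *safe arm* $a_i^\sharp$, which satisfies
$$\delta_J(a_i^\sharp)\le\sqrt{K|J|}\quad\text{for every interval }J\subseteq I_i. \tag{1}$$

**Definition 2 (Plans and Revisions).** Before round $t$, a procedure holds a *plan* $\sigma_t\in[K]^T$, determined by its internal randomness and the rewards seen so far. It pulls $\pi_t=\sigma_t(t)$. A *revision* occurs before round $t\geq 2$ if $\sigma_t(s)\ne\sigma_{t-1}(s)$ for some $s\ge t$. The number of revisions is denoted $U$.

Every procedure can be written in this form. In particular, one that samples $\pi_t$ from a distribution $p_t$ can draw its samples in advance, and revise only when $p_t$ changes. Our lower bounds therefore also apply to the number of changes of sampling distribution.

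## 3 Results Overview

Our procedure is called DART, for Diluted And Rehearsed Tracking. It takes a *dilution* parameter $\rho\in\{1,2,4,\dots\}$.

**Theorem 1.** *In every environment, DART satisfies*
$$R\le C\log^4(T)\,\sqrt\rho\,\sum_{i=0}^{\tilde L}\sqrt{K|I_i|},$$
*and, with probability at least $1-1/T$,*
$$U\le C\log^3(T)\,\min\Big\{L+1,\ \ \tilde L+1+\rho^{-3/2}\sum_{i=0}^{\tilde L}\sqrt{|I_i|/K}\Big\}.$$

**Remark 1.** At $\rho=1$ this is the phase-wise regret bound of META, with one more logarithm. Since $\tilde L\le4T/K$, the number of revisions is then $\tilde O(\min\{L+1,\sqrt{(\tilde L+1)T/K}\})$. In a stationary environment it is $O(\log^3T)$.

The dilution can be tuned online to meet a hard budget.

**Corollary 1 (Bounding Regret Under a Budget).** *There is a procedure, depending only on $K,T,N$, that never makes more than $N$ revisions and has the following guarantees. If $N\ge C(\tilde L+1)\log^3T$, then*
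$$R\le C\log^5(T)\left(\sqrt{K(\tilde L+1)T}+\Big(\frac{K(\tilde L+1)^2T^2}{N}\Big)^{1/3}\right).$$
*If $N\ge C(L+1)\log^3T$, then $R\le C\log^4(T)\sum_i\sqrt{K|I_i|}$.*

The matching lower bound allows the procedure to know $S$ and $L$, and to meet its budget only in expectation.

**Theorem 2.** *Let $2\le S\le L$ and $KS\le T$, and let $N\geq 0$ be an integer. Suppose a procedure has $\mathbb EU\le N$ in every environment with at most $S$ best arm switches and at most $L$ changes. Then in one of these environments,*
$$R\ge c\cdot\begin{cases}T,&N\le S/64,\\ \sqrt{KST}+(KS^2T^2/N)^{1/3},&S/64<N\le L/64,\\ \sqrt{KST},&N>L/64.\end{cases}$$

The next statement isolates the role of insignificant changes.

**Corollary 2 (Revisions Without Any Switch).** *Let $A\ge1$, and suppose a procedure has $R\le A\sqrt{KT}$ whenever $S\le2$. For every integer $B$ with $2\le B<(256A)^{-3}\sqrt{T/K}$, there is an environment with $S=\tilde L=0$ and $L<B$ in which $\mathbb EU>B/64$.*

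Finally, tracking significant shifts is strictly cheaper than competing with even one fixed arm on arbitrary sequences.

**Proposition 1.** *Let $N\ge1$ be an integer with $64N^2\le T$. If a procedure has $\mathbb EU\le N$ on all deterministic reward sequences, then on one of them its expected regret to the best fixed arm is at least $T/(128N)$.*

For example, take $K$ and $\tilde L$ constant and $N$ polylogarithmic. Corollary 1 gives dynamic regret $\tilde O(T^{2/3})$, whereas any worst-case switching regret guarantee is nearly linear in $T$.

## 4 Algorithm

Set
$$\lambda=\lceil8\ln T\rceil,\qquad\kappa=\rho K,\qquad w_j=4\lambda\kappa2^j,\qquad k_j=\max\{1,2^j/\rho\}.$$

**Terminology and Overview.** DART runs in *episodes*. An episode consists of *trials* of heights $H=0,1,2,\dots$, and ends when a trial fails. A new episode then starts at height $0$. Everything stops after round $T$.

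> **Algorithm 1: Trial of height $H$**
>
> 1. Reserve the next $\kappa4^H$ rounds. For each *scale* $j=0,\dots,H$, cut them into consecutive *windows* of length $\kappa4^j$.
> 2. At each scale $j$, divide the windows into $2^{H-j}$ consecutive groups of $2^{H-j}$ windows. Independently select one uniformly random window from each group. The selected windows are the *replays*, each run by Algorithm 2.
> 3. Set the *master set* to $\mathcal M=[K]$ and draw a uniformly random ranking of the arms. The *leader* is always the top-ranked arm of $\mathcal M$.
> 4. Draw independent $Z_t$, uniform on $\{1,\dots,\kappa\}$. In round $t$, pull $Z_t$ if it is an arm that is *active* in some replay in progress. Otherwise pull the leader.
> 5. If $\mathcal M$ becomes empty, the trial *fails* and ends at once.

**Estimates.** Define
$$\hat\mu_t(a)=\kappa Y_t(a)\mathbf 1\{Z_t=a\},\qquad\hat\delta_t(b,a)=\hat\mu_t(b)-\hat\mu_t(a).$$
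The estimate $\hat\mu_t(a)$ is defined and unbiased for every arm. It is observed whenever $a$ is active.

A window $W$ of scale $j$ is cut into $k_j$ equal *cells*, each of length at most $\rho\kappa2^j$. Let $W_x$ be the union of its first $x$ cells. In a replay on $W$, the *deficit* of an arm active in cell $x$ is
$$D_x(a)=\max\big\{\hat\delta_{W_x}(b,a):\ b\text{ is active in cell }x\text{ of this replay}\big\}.$$

**Scripts.** Each scale keeps a *script* $e_j:[K]\to[k_j]$, which says for how many cells each arm is expected to stay active. The script $e_j\equiv k_j$ is called *blank*. All scripts are blank at the start of a trial.

> **Algorithm 2: Replay of scale $j$**
>
> Activate all arms and take a local copy $e\leftarrow e_j$. At the end of each cell $x$:
>
> 1. Evict from $\mathcal M$ every active arm with $D_x(a)>2w_j$.
> 2. If $x<k_j$, raise an *alarm* if some active arm satisfies
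> $$\big(e(a)=x\text{ and }D_x(a)\le2w_j\big)\quad\text{or}\quad\big(e(a)>x\text{ and }D_x(a)>26w_j\big).$$
> Without an alarm, deactivate the arms with $e(a)=x$. With an alarm, deactivate the arms with $D_x(a)>4w_j$ and set $e\equiv k_j$.
> 3. If $x=k_j$ and this replay has raised an alarm, rewrite the script. If $e_j$ is not blank, make it blank. If it is blank, set $e_j(a)$ to the first cell at which the deficit of $a$ exceeded $4w_j$, or to $k_j$ if there was none.

Two properties hold by construction.

- **(P1)** An arm deactivated after cell $x$ has $D_x(a)>2w_j$, so it has left $\mathcal M$.
- **(P2)** An arm that stays active into cell $x+1$ has $D_x(a)\le26w_j$.

**The Plan.** At any time, DART's plan lists the pulls that would result if there were no further alarm, rewriting or change of leader. Beyond the current trial it lists arm 1. A revision therefore occurs only at the start of a trial, a change of leader, an alarm, or a rewriting.

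## 5 Analysis of Regret and Revisions

A trial of height $H\ge1$ follows a completed trial of length $\kappa4^{H-1}$. Hence $H+1\le\min\{\lambda,T\}$ always holds. For an interval $J$, write
$$\Psi(J)=\sum_i\sqrt{\kappa|J\cap I_i|}\ \ge\ \sqrt{\kappa|J|}.$$
Sections 5.1–5.5 allow the dilution to differ between episodes.

### 5.1 The Good Event

**Definition 3.** A window $W$ of scale $j$ is *bad* for arm $a$ if it lies inside one phase and $\delta_W(a)>4w_j$.

**Proposition 2.** *With probability at least $1-1/(2T)$, every trial satisfies the following.*

- **(E1)** *For all windows $W$ of scale $j$, all $W_x\subseteq[T]$ and all arms $a,b$, we have $|\hat\delta_{W_x}(b,a)-\delta_{W_x}(b,a)|\le w_j$.*
- **(E2)** *If an arm has at least $\lambda2^{H-j}$ bad windows of scale $j$, then one of the first $\lambda2^{H-j}$ is selected.*
- **(E3)** *There are at most $2\lambda$ distinct leaders.*

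*Proof.* Condition on the history before a trial. This fixes its windows and which of them are bad.

For (E1), the variables $\hat\mu_t(a)$ are independent over $t$, lie in $[0,\kappa]$, and have variance at most $\kappa$. By Bernstein's inequality, for a fixed interval $J$ and arm $a$,
$$|\hat\mu_J(a)-\mu_J(a)|\le\sqrt{2\lambda\kappa|J|}+\tfrac23\lambda\kappa$$
except with probability $2e^{-\lambda}$. For $|J|\le\kappa4^j$ the right side is at most $w_j/2$. A union bound over $J$ and $a$ gives failure probability at most $2T^3e^{-\lambda}$.

For (E2), suppose group $g$ contains $n_g$ of the windows in question. All are missed with probability $\prod_g(1-n_g2^{j-H})\le e^{-\lambda}$. There are at most $T^2$ pairs of an arm and a scale.

For (E3), the evolution of $\mathcal M$ is a function of the variables $(Z_t,Y_t)$ and the selected windows. It is therefore independent of the ranking. List the arms in decreasing order of eviction time, with survivors first and ties broken by index. Then $\mathcal M$ is always an initial segment of the list, so every leader outranks all arms listed before it.

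Let $X$ count the arms that outrank all arms listed before them. This is the number of records of a uniform permutation, a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1K$. Thus $\mathbb E2^X=K+1$, and $\mathbb P(X>2\lambda)\le2Te^{-\lambda}$.

There are at most $T$ trials, so the total failure probability is at most $3T^4e^{-\lambda}\le1/(2T)$. ∎

We work on this event until Section 5.6.

### 5.2 Episodes and Phases

**Lemma 1.** *There are at most $\tilde L+1$ episodes, and each phase meets at most two of them. If a replay is completed on a window that is bad for $a$, then $a$ has left $\mathcal M$ by the end of that replay.*

*Proof.* Suppose $W_x\subseteq I_i$ and $a_i^\sharp$ is active in cell $x$. By (1), $\delta_{W_x}(a_i^\sharp)\le\sqrt{K\kappa4^j}\le w_j$. So (E1) gives
$$D_x(a_i^\sharp)\le2w_j. \tag{2}$$
A trial played entirely inside $I_i$ therefore never evicts $a_i^\sharp$, and cannot fail. Every episode but the last thus meets at least two phases, which gives the first two claims.

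Now let $W\subseteq I_i$ be bad for $a$. By (2) and (P1), $a_i^\sharp$ stays active throughout the replay. If $a$ is deactivated, (P1) applies. Otherwise
$$D_{k_j}(a)\ge\delta_W(a)-\delta_W(a_i^\sharp)-w_j>2w_j,$$
and $a$ is evicted at the end of the last cell. ∎

### 5.3 Bounding the Regret of a Master Arm

Fix a trial of height $H$, and let $Q$ be the rounds actually played in it. Let $Q_a$ be the rounds of $Q$ at whose start $a\in\mathcal M$.

**Lemma 2.** *Every arm satisfies $\delta_{Q_a}(a)\le G$, where $G=C\big(\lambda\Psi(Q)+\lambda^3\kappa2^H\big)$.*

*Proof.* Remove the last round of $Q_a$, at a cost of at most one, and call the rest $Q'$. Arm $a$ is still in $\mathcal M$ after $Q'$. By Lemma 1, no bad window inside $Q'$ was selected. Since $Q'$ is an initial segment of the trial, (E2) shows that it contains fewer than $\lambda2^{H-j}$ bad windows of scale $j$.

Fix $P=Q'\cap I_i$, and consider the maximal windows contained in $P$. They cover all but $\min\{|P|,2\kappa\}\le\sqrt{2\kappa|P|}$ of its rounds. There are at most six of each scale, because the parent of such a window (if any) contains an endpoint of $P$. Each has $\kappa2^j\le\sqrt{\kappa|P|}$. Hence the sum of $\kappa2^j$ over the maximal windows is at most $12\sqrt{\kappa|P|}$.

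Now repeatedly replace each bad window by its four children. Windows of scale $0$ are never bad, since their length is $\kappa<4w_0$. So the process ends with windows that are not bad, each either maximal in $P$ or a child of a bad window.

A final window of scale $j$ contributes at most $4w_j$ to $\delta_P(a)$. The final children of a bad window of scale $j$ thus contribute at most $16w_{j-1}=8w_j$ together. Summing over phases,
$$\delta_{Q'}(a)\le C\lambda\Psi(Q)+\sum_{j=1}^H\lambda2^{H-j}\cdot8w_j=C\lambda\Psi(Q)+32H\lambda^2\kappa2^H.\qquad∎$$

### 5.4 Bounding the Regret of an Episode

Let $\ell_t$ be the leader in round $t$, and let $\mathcal A_t$ be the set of arms active in some replay. Neither depends on $Z_t$. Hence $R\le\mathbb E\sum_tr_t$, where
$$r_t=\delta_t(\ell_t)+\frac1\kappa\sum_{a\in\mathcal A_t}\delta_t(a)\le2.$$

**Leaders.** Arm $a$ leads only in rounds of $Q_a$. By (E3) and Lemma 2, the first term sums to at most $2\lambda G$ over $Q$.

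**Replays.** Let $a^\circ$ belong to $\mathcal M$ at the start of the last round of $Q$. Then $\delta_Q(a^\circ)\le G$. By (P1), $a^\circ$ is active in every replay throughout $Q$.

Fix a replay $W$ of scale $j$ that meets $Q$, and an arm $a$. Let $x+1$ be the last cell begun in $Q$ in which $a$ is active. If $x\ge1$, then (P2) and (E1) give
$$\delta_{W_x}(a)=\delta_{W_x}(a^\circ)+\delta_{W_x}(a^\circ,a)\le\delta_{W\cap Q}(a^\circ)+27w_j.$$
Cell $x+1$ adds at most its length, which is at most $\rho\kappa2^j$. Summing over the $K$ arms and dividing by $\kappa=\rho K$, the replay contributes at most
$$\delta_{W\cap Q}(a^\circ)+27w_j+\kappa2^j.$$
Here the dilution has cancelled the factor $\rho$ in the cell length.

There are $2^{H-j}$ disjoint replays at scale $j$, and at most $\lambda$ scales. All replays together contribute at most $\lambda G+C\lambda^2\kappa2^H$. Therefore
$$\sum_{t\in Q}r_t\le C\big(\lambda^2\Psi(Q)+\lambda^4\kappa2^H\big).$$

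**Summing over trials.** Let $E$ be an episode whose last trial has height $H\ge1$. Then $|E|\ge\kappa4^{H-1}$, so
$$\sum_{h=0}^H\kappa2^h\le4\sqrt{\kappa|E|}. \tag{3}$$
The episode has at most $\lambda$ trials, each with $\Psi(Q)\le\Psi(E)$. Hence
$$\sum_{t\in E}r_t\le C\lambda^4\Psi(E). \tag{4}$$
If instead $H=0$, then $|E|\le\kappa$, and (4) follows from $2|E|\le2\sqrt{\kappa|E|}$.

### 5.5 Counting Revisions

Divide $Q$ into $L_Q+1$ *stretches*, the maximal intervals on which $\mu_t$ is constant.

**Lemma 3.** *At each scale, a trial of height $H$ raises at most $\min\{2^H/\rho,\ 4\lambda(L_Q+1)\}$ alarms. A trial of height $0$ raises none.*

*Proof.* There are only $2^{H-j}(k_j-1)\le2^H/\rho$ occasions for an alarm at scale $j$, and none if $H=0$.

For the other bound, write $w=w_j$. Assign each alarm to the stretch containing the last round of its cell, and fix a stretch.

*Step 1: one replay raises at most $\lambda$ alarms in the stretch.* Let $x_1<x_2<x_3$ be consecutive such alarms. After the first, $e\equiv k_j$. So the third is caused by active arms $a,b$ with $\hat\delta_{W_{x_3}}(b,a)>26w$.

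Both arms survived the two earlier alarms, so $|\hat\delta_{W_x}(b,a)|\le4w$ for $x\in\{x_1,x_2\}$. Let $f(x)=\delta_{W_x}(b,a)$. By (E1),
$$|f(x_1)|\le5w,\qquad|f(x_2)|\le5w,\qquad f(x_3)>25w.$$
The means are constant over cells $x_1+1,\dots,x_3$, so $f$ is affine on $[x_1,x_3]$. It rises by at most $10w$ on $[x_1,x_2]$ and by more than $20w$ on $[x_2,x_3]$. Hence $x_3-x_2>2(x_2-x_1)$.

The spacings between alarms thus more than double each time. They lie in $[1,2^H)$, so there are at most $H+1\le\lambda$ alarms.

*Step 2: at most four replays raise alarms in the stretch.* At most two replays of scale $j$ meet the stretch without being contained in it. We show that at most two contained replays raise alarms.

Let $\gamma_a$ be the gap of arm $a$ in the stretch, multiplied by the cell length. In a contained replay, a best arm has deficit at most $w$ and stays active. So every active arm satisfies
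$$|D_x(a)-x\gamma_a|\le w. \tag{5}$$

Suppose a contained replay starts from a blank script and raises an alarm. In that replay, no arm is deactivated before its deficit exceeds $4w$. By (5), the script it writes satisfies
$$x\gamma_a\le5w\ \text{ for all }x<e_j(a),\qquad e_j(a)\gamma_a>3w\ \text{ if }e_j(a)<k_j.$$
In any later contained replay, (5) gives $D_x(a)\le6w$ for $x<e_j(a)$, and $D_x(a)>2w$ for $x=e_j(a)<k_j$. Such a replay raises no alarm and leaves the script unchanged.

If instead a contained replay raises an alarm under a script that is not blank, it makes the script blank. The next contained replay to raise an alarm is then of the kind just treated. ∎

Each alarm causes at most two revisions, counting the rewriting that follows it. By (E3), the start of the trial and its changes of leader cause at most $2\lambda$.

Sum over at most $\lambda$ scales and at most $\lambda$ trials, using (3). An episode $E$ containing $L_E$ changes makes at most
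$$C\min\Big\{\lambda^2+\lambda\rho^{-3/2}\sqrt{|E|/K},\ \ \lambda^3(L_E+1)\Big\} \tag{6}$$
revisions.

### 5.6 Summing over Episodes

By Lemma 1,
$$\sum_E\sqrt{|E|}\le\sum_E\sum_i\sqrt{|E\cap I_i|}\le2\sum_i\sqrt{|I_i|},\qquad\sum_E(L_E+1)\le2L+1.$$
Summing (4) and (6) over the at most $\tilde L+1$ episodes gives both bounds of Theorem 1 on the good event. Its complement adds at most $2T\cdot\frac1{2T}=1$ to the regret. ∎

## 6 Lower Bounds

### 6.1 The Hard Environments

Fix integers $s\ge1$ and $B\ge2s$ with $2KB^2\le sT$. Set
$$n=\lfloor T/B\rfloor,\qquad\Delta=\frac14\Big(\frac{KB}{sn}\Big)^{1/3},\qquad q=\frac s{2B},\qquad m=\frac{s\Delta n}B.$$
The assumptions give $n\ge T/(2B)$ and $sn\ge KB$. Hence
$$\Delta\le\tfrac14,\qquad q\le\tfrac14,\qquad m\le n/8,\qquad m\Delta^2=K/64.$$

Cut time into $B$ blocks of $n$ rounds. Leftover rounds repeat the means of the last block. Rewards are independent Bernoulli variables, and arm 1 always has mean $1/2$. Each block has one of three types.

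- *Closed:* all other arms have mean $0$.
- *Open:* all other arms have mean $1/2$.
- *Boosted:* one uniformly random arm among $2,\dots,K$ has mean $1/2+\Delta$, and the rest have mean $1/2$.

Call a block *live* if fewer than $s$ earlier blocks are boosted. A live block is closed, open or boosted with probabilities $\frac12$, $\frac12-q$ and $q$, using fresh randomness. All other blocks are open.

The environment is drawn before play begins. It has fewer than $B$ changes. Since arm 1 is best outside boosted blocks, it has at most $2s$ best arm switches.

Let $U'$ count the revisions made between two rounds of the same block, over blocks that are live and not boosted. Expectations in the next lemma include the draw of the environment.

**Lemma 4.** *If $\mathbb EU'\le B/64$, then $\mathbb ER\ge\frac1{256}(Ks^2T^2/B)^{1/3}$.*

*Proof.* Condition on the procedure's internal randomness and on everything before a live block. This fixes the plan $\sigma$ in force in the block's first round. Let $X_a$ be the number of pulls of $a$ that $\sigma$ prescribes in the block, and let $X=\sum_{a\ge2}X_a$.

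Let $F$ be the event that the plan is revised inside the block, and let $r$ be the regret in the block. We claim that
$$16\,\mathbb P(F,\text{ not boosted})+\frac8m\,\mathbb Er\ge1. \tag{7}$$

*Case $X>m$.* If $\mathbb P(F\mid\text{closed})\ge1/2$, the first term suffices. Otherwise, with probability at least $1/4$ the block is closed and $\sigma$ is followed throughout. Then $r=X/2>m/2$, so $\mathbb Er\ge m/8$.

*Case $X\le m$.* If $\mathbb P(F\mid\text{open})\ge1/4$, the first term again suffices. Suppose this is not so.

The procedure follows $\sigma$ until its first revision. Hence $F$ is determined by the vector of rewards $Y_t(\sigma(t))$ over the block. Let $P_0$ be the law of this vector in an open block, and $P_a$ its law when arm $a$ is boosted. Then
$$\mathrm{KL}(P_0\,\|\,P_a)=-\tfrac12X_a\ln(1-4\Delta^2)\le4X_a\Delta^2.$$
By the inequalities of Pinsker and Jensen,
$$\frac1{K-1}\sum_{a\ge2}\mathrm{TV}(P_0,P_a)\le\sqrt{\frac{2m\Delta^2}{K-1}}\le\frac14.$$
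So a boosted block passes without revision with probability at least $1/2$. In that case $r\ge\Delta(n-X)\ge\Delta n/2$. Thus $\mathbb Er\ge q\Delta n/4=m/8$, which proves (7).

The expected number of boosted blocks is at most $qB=s/2$. By Markov's inequality, each block is live with probability at least $1/2$. Summing (7) over blocks gives
$$16\,\mathbb EU'+\frac8m\,\mathbb ER\ge\frac B2.$$
If $\mathbb EU'\le B/64$, it follows that
$$\mathbb ER\ge\frac{mB}{32}=\frac{(KBs^2n^2)^{1/3}}{128}\ge\frac1{256}\Big(\frac{Ks^2T^2}B\Big)^{1/3}.\qquad∎$$

### 6.2 Proof of Theorem 2

**Any budget.** For $n\ge K$, there is a distribution over stationary Bernoulli environments under which every procedure has expected regret at least $c\sqrt{Kn}$ in $n$ rounds (Auer et al., 2002, proof of Theorem 5.1). Draw from it independently on each of $S$ blocks of length $\lfloor T/S\rfloor$. This gives $R\ge c\sqrt{KST}$ in some environment of the class.

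**Budgets $S/64<N\le L/64$.** Take $s=\lfloor S/2\rfloor$ and $B=64N$, so that $2s\le B\le L$. If $2KB^2\le sT$, Lemma 4 gives $R\ge c(KS^2T^2/N)^{1/3}$ in some environment of the class. Otherwise $N\ge c\sqrt{ST/K}$. Then $(KS^2T^2/N)^{1/3}\le C\sqrt{KST}$, and the first bound suffices.

**Budgets $N\le S/64$.** Use $S$ blocks of length $n=\lfloor T/S\rfloor$. In each block a fair coin decides whether arm 1 or arm 2 pays $1$, and all other arms pay $0$.

The plan in force at the start of a block prescribes one of these two arms at most $n/2$ times. With probability $1/2$ that arm is the paying one. The procedure then either revises inside the block or loses at least $n/2$. Thus $\mathbb EU+2\,\mathbb ER/n\ge S/2$, which gives $\mathbb ER\ge T/16$. ∎

### 6.3 Proof of Corollary 2

Apply Lemma 4 with $s=1$. The bound on $B$ ensures that $2KB^2\le T$ and that $\frac1{256}(KT^2/B)^{1/3}>A\sqrt{KT}$. Hence $\mathbb EU'>B/64$.

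All revisions counted by $U'$ precede the boosted block, if there is one. They are therefore still made if that block is replaced by an open block. After this replacement arm 1 is best in every round, and at least one of the resulting environments has $\mathbb EU>B/64$. ∎

## 7 Conclusion

Significant shifts govern the achievable regret, while the other changes govern how often a learner must react in order to achieve it. When the budget covers the former but not the latter, regret grows as the cube root of the shortfall in revisions.

Two points remain open. Our bounds do not determine the regret for budgets within a polylogarithmic factor of $S$ or of $L$. Also, DART uses schedules that vary over time between revisions. We have not established matching upper bounds for learners that must sample from one fixed distribution between revisions.

## Appendix A. Proof of Corollary 1

Let $N'=N/(C_0\lambda^3)$, for a large constant $C_0$. If $N'<1$ the guarantees are vacuous, and we keep one plan throughout. Otherwise the procedure has two stages.

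1. Run DART with $\rho=1$ until it is about to exceed $N/2$ revisions.
2. Restart DART with fresh randomness. In its $p$-th episode, use as dilution the least power of two $\rho_p$ satisfying
$$\rho_p\ge\max\Big\{1,\Big(\frac{pT}{KN'^2}\Big)^{1/3}\Big\}.$$

If the budget is ever exhausted, keep the last plan.

Gaps are nonnegative, so the first stage has at most the regret of a full run with $\rho=1$. If $L+1\le N'$, Theorem 1 shows that the second stage is reached with probability at most $1/T$. This proves the second guarantee.

Now assume only that $\tilde L+1\le N'$. Condition on the start of the second stage, and consider running it without a budget. Proposition 2, Lemma 1 and the bounds (4) and (6) apply unchanged. On the good event there are at most $\tilde L+1$ episodes $E_p$. By Cauchy–Schwarz,
$$\sum_p\rho_p^{-3/2}\sqrt{|E_p|/K}\le N'\sum_p\sqrt{\frac{|E_p|}{pT}}\le N'\sqrt{1+\ln T}.$$
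By (6), this stage makes at most $C\lambda^2N'\le N/2$ revisions, so the budget does not interfere with it.

By (4), its regret is at most
$$C\lambda^4\sqrt{\rho_{\tilde L+1}K(\tilde L+1)T}\ \le\ C\lambda^4\left(\sqrt{K(\tilde L+1)T}+\Big(\frac{K(\tilde L+1)^2T^2}{N'}\Big)^{1/3}\right),$$
plus $O(1)$ from the complement of the good event. Substituting $N'$ gives the first guarantee. ∎

## Appendix B. Proof of Proposition 1

We use the standard block construction, as in Esfandiari et al. (2021, Lemma 7.2 of the arXiv version). Take $B=64N^2$ blocks of length $n=\lfloor T/B\rfloor$. In each block, an independent fair sign $\varepsilon_b$ decides whether arm 1 or arm 2 pays $1$. All other rewards are $0$.

The plan in force at the start of a block earns at most $n/2$ in expectation. Revising inside the block gains at most $n$. So the procedure's expected reward is at most $nB/2+nN$.

By Khintchine's inequality, the better of the two arms has expected total reward
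$$\frac{nB}2+\frac n2\,\mathbb E\Big|\sum_b\varepsilon_b\Big|\ge\frac{nB}2+\frac n2\sqrt{\frac B3}\ge\frac{nB}2+2nN.$$
The difference is at least $nN\ge T/(128N)$. ∎
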